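\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cov}{\mathrm{Cov}}
\title{The small-noise rate of the EM algorithm\\ for stochastic hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stochastic hybrid system is a diffusion whose drift is selected by a finite-state process with position-dependent jump rates. We ask how fast the EM algorithm converges when the finite-state process is hidden and the noise level $\epsilon$ is small. We assume bounded Lipschitz coefficients, jump rates bounded away from zero, and $n$ independent records of fixed length with a known initial state. If the drifts are uniformly separated, the local rate of convergence is asymptotically an explicit multiple of $\epsilon^2\log(1/\epsilon)$. For two states on the line whose drifts cross transversally at nonzero velocity, away from the starting point, the scale is $(\epsilon^2\log(1/\epsilon))^{2/3}$ for almost every record length. The multiple depends on $\log n/\log(1/\epsilon)$, and in the crossing case it vanishes with this ratio. More data slow the algorithm down, until $n$ reaches $\epsilon^{-2}$ in the first case and $\epsilon^{-4/3}$ in the second. We also obtain the leading term of the Fisher information lost by hiding the state.
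\end{abstract}

\section{Introduction}
A stochastic hybrid system (SHS), or switching diffusion, is a Markov process $(X,Y)$ in which a step process $X$ on $\{1,\dots,k\}$ selects the drift of an $\mathbb{R}^d$-valued diffusion,
\begin{equation*}
 \dd Y_t=\mu_{X_t}(Y_t)\dd t+\epsilon\,\dd W_t ,
\end{equation*}
while $X$ jumps from $i$ to $j$ at rate $q_{ji}(Y_t)$. With single-molecule data in mind, Fukasawa~\cite{F} constructed an EM algorithm that estimates the rates and the drifts when only $Y$ is recorded. Every iteration runs a bank of filters through the data, so it is natural to ask how fast the iterations converge. If $\epsilon=0$ and the drifts are distinct, the velocity of $Y$ reveals $X$ and there is nothing to iterate. We determine what happens for small $\epsilon>0$.

By the \emph{rate} we mean the spectral radius $\rho$ of the Jacobian of the EM map at its fixed point near the complete-data maximum likelihood estimator. A smaller rate means faster convergence. We observe $n$ independent records on $[0,T]$ from a known initial state. The coefficients are bounded and Lipschitz, and the jump rates are bounded away from zero. Put $L=\log(1/\epsilon)$. Let $\alpha=2$ if the drifts are uniformly separated. Let $\alpha=4/3$ if $k=2$, $d=1$ and the drifts cross transversally at nonzero velocity, away from the starting point; here we exclude a null set of values of $T$. Provided that the complete-data estimator is nondegenerate, Theorem~\ref{thm:EM} shows that
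\begin{equation*}
 \rho=(\epsilon^2L)^{\alpha/2}\,(\rho_0+o_P(1)),
\end{equation*}
where $\rho_0$ is the largest eigenvalue of an explicit matrix. Unknown drift parameters do not contribute to it. The second case has no counterpart for hidden Markov models with constant drifts. Crossings cannot be avoided for a motor that switches between two potentials of the same period under a common load, since $\mu_1-\mu_2$ then has mean zero.

The matrix depends on the sample size through
\begin{equation}\label{b}
 b=\min\{(\log n)/L,\ \alpha\},
\end{equation}
and $\rho_0$ increases with $b$. The classical description of the rate as the fraction of missing Fisher information corresponds to $b=\alpha$. For example, let $\mu_1=1$, $\mu_2=-1$, and let both jump rates equal a constant $q$. Take the conditional variance of the score for $\log q$, average it over the records, and divide by the complete information $qT$. By Theorem~\ref{thm:cov} the result is
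\begin{equation*}
 \epsilon^2L\,\Bigl\{2(2+b)q+\frac{b}{2T}+o_P(1)\Bigr\}.
\end{equation*}
For one record the expression in braces tends to $4q$, although its expectation tends to $8q+1/T$. The reason is that the posterior distribution gives weight to brief sojourns which the noise happens to imitate, and a larger data set contains better imitations.

The link between the EM rate and missing information is due to Dempster, Laird and Rubin~\cite{DLR}; see also Louis~\cite{Lo}. Upper bounds on the rate at high signal-to-noise ratio are known for Gaussian mixtures~\cite{MXJ} and for the Baum--Welch algorithm~\cite{YBW}. For hidden switching diffusions at a fixed noise level, Cheng~\cite{Ch} recently proved local asymptotic normality, expressed the information loss as a limiting expected conditional covariance, and evaluated it numerically in examples. For a rarely switching chain, asymptotics are known for the errors of the filter~\cite{KZ} and of the smoother~\cite{SAD}. Our end-of-record term in the separated case has, for $b=2$, the form of the filtering error in~\cite{KZ}. The false spikes of the filter and their removal by smoothing are studied in~\cite{BCNP}. Missed brief sojourns are a classical topic for ion channels, where a dead time is imposed as part of the model~\cite{HJC}. We know of no earlier sharp small-noise formula for the EM rate or for the loss of Fisher information in these models, even with constant coefficients.

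Three ideas are borrowed. Matching a scan statistic with a truncated second moment is standard in the detection of a short segment in noise; see e.g.~\cite{ADH}. The dependence on $n$ is the effect familiar from sums of random exponentials~\cite{BBM}. The exchangeability of the true signal and a posterior draw is known as the Nishimori identity~\cite{ZK}.

In Section~2, we fix the model and define the constants. In Section~3, we count short sojourns. In Section~4, we compare two draws from the posterior. In Sections~5 and~6, we treat sojourns below and above the detection threshold. In Section~7, we compute the missing information, and in Section~8 the rate.

\section{The model and the EM map}
Here we state the assumptions, which are in force throughout. The functions $\mu_i$ and $q_{ji}$ are bounded and Lipschitz, $\inf q_{ji}>0$ for $j\ne i$, and $q_{ii}=-\sum_{j\neq i}q_{ji}$. We fix an upper bound $\bar q\ge1$ for the jump rates. The initial state $(i_0,y_0)$ and the horizon $T$ are fixed. The pairs $(X^r,Y^r)$, $r=1,\dots,n$, are independent copies of $(X,Y)$, and only the $Y^r$ are observed. Limits are taken as $\epsilon\to0$, with $n=n(\epsilon)\ge1$ arbitrary.

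We use the exponential family of \cite[Section~6]{F} with all its coefficients free, in coordinates $\vartheta=(\theta,u)$ centered at the true value:
\begin{equation*}
 q^\vartheta_{ji}=e^{\theta_{ji}}q_{ji}\quad(j\ne i),\qquad
 \mu^\vartheta_i=\mu_i+\epsilon\sum_{m=1}^p u_m\phi^m_i .
\end{equation*}
The $\phi^m_i$ are bounded Lipschitz vector fields, and $p=0$ means that the drifts are known. For a step path $x$ put
$W^x_t=\epsilon^{-1}(Y_t-y_0-\int_0^t\mu_{x_s}(Y_s)\dd s)$.
Let $N^{ji}$ count the jumps of $x$ from $i$ to $j$, let $|N|$ be the total number of jumps, and set
\begin{equation*}
 O^{ji}=\int_0^T q_{ji}(Y_t)1_{\{x_t=i\}}\dd t,\qquad
 U^m=\int_0^T\langle\phi^m_{x_t}(Y_t),\dd W^x_t\rangle,
\end{equation*}
\begin{equation*}
 G^{mm'}=\int_0^T\langle\phi^m_{x_t},\phi^{m'}_{x_t}\rangle(Y_t)\dd t .
\end{equation*}
Such stochastic integrals are sums of increments of finitely many processes that depend on $Y$ alone, so they are defined for all $x$ at once. Write $R=(O,U,G)$ and $S=(N,R)$. At $x=X$, all exponential moments of $S$ are bounded uniformly in $\epsilon$. By \cite[Theorem~3.1]{F} the complete log likelihood is
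\begin{equation*}
 \langle\gamma(\vartheta),S\rangle:=\langle\theta,N\rangle-\sum_{j\neq i}(e^{\theta_{ji}}-1)O^{ji}
 +\langle u,U\rangle-\tfrac12\langle u,Gu\rangle .
\end{equation*}
It is maximized at $\Phi(S)=\bigl((\log (N^{ji}/O^{ji}))_{j\ne i},\,G^{-1}U\bigr)$. The EM map is therefore $\mathcal M(\vartheta)=\Phi(\bar S(\vartheta))$, where
\begin{equation}\label{EM}
 \bar S(\vartheta)=\frac1n\sum_{r}E^\vartheta[S|Y^r],\qquad
 \partial\bar S=V\,\partial\gamma,\qquad
 V(\vartheta)=\frac1n\sum_r\Cov^\vartheta(S|Y^r).
\end{equation}
Our task is to find $V$.

Let $y^x$ solve $\dot y=\mu_{x_t}(y)$ from $y_0$, and let $P^*$ be the law of the system with $\epsilon=0$. Put $\Delta_{ij}=|\mu_i-\mu_j|^2$ and $\Delta=\min_{i\ne j}\Delta_{ij}$. We assume one of the following.
\begin{itemize}
\item[(S)] $\inf\Delta>0$. In this case $\alpha=2$.
\item[(C)] $k=2$, $d=1$, and the drifts are $C^1$. The function $g=\mu_1-\mu_2$ satisfies $g(y_0)\neq0$, and $g'(z)\mu_1(z)\ne0$ at each of its zeros $z$. In this case $\alpha=4/3$.
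\end{itemize}
Under (C), let $t_z$ be the time at which $y^X$ reaches the zero $z$, and put
$F_{z,i}(t)=P^*(t_z\le t,\ X_{t_z}=i)$ for $t\geq 0$.
We require these monotone functions, and their analogues for the system with both jump rates equal to $\bar q$, to be differentiable at $T$. This excludes a Lebesgue null set of horizons.

A \emph{sojourn} is a maximal interval on which a step path is constant. A sojourn in $j$ that is entered from $i$ and followed by $l$ has \emph{type} $\tau=(i,j,l)$. We write $l=\dagger$ if it ends at $T$, and call it a \emph{round trip} if $l=i$. The initial sojourn has no type. Erasing a sojourn of type $\tau$ lowers $N$ by
\begin{equation*}
 v_\tau=e_{ji}+e_{lj}-e_{li},
\end{equation*}
where $(e_{ji})_{j\ne i}$ is the standard basis, $e_{ii}=0$ and $e_{\dagger i}=0$.

Put $a=(\epsilon^2L)^{\alpha/2}$ and let $b$ be as in (\ref{b}). Each type has a threshold $\kappa_\tau$ and a weight $c_\tau$. Under (S), $\kappa_\tau=2+b$ for round trips and $\kappa_\tau=b$ otherwise, and
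\begin{equation*}
 c_\tau=E^*[\Gamma_\tau(X)],\qquad
 \Gamma_\tau(x)=\begin{cases}
 \displaystyle 2\int_0^T1_{\{x_t=i\}}\frac{q_{ji}\,q_{lj}}{\Delta_{ij}\wedge\Delta_{jl}}(y^x_t)\,\dd t,& l\ne\dagger,\\[3mm]
 \displaystyle 2\cdot 1_{\{x_T=i\}}\frac{q_{ji}}{\Delta_{ij}}(y^x_T),& l=\dagger .
 \end{cases}
\end{equation*}
Under (C), with $\omega_z=\frac12B(\frac13,\frac13)\,6^{2/3}|g'(z)\mu_1(z)|^{-4/3}$ and $B$ the beta function,
\begin{align*}
 \kappa_{(i,j,i)}&=b,& c_{(i,j,i)}&=\sum_z\omega_z\,q_{12}(z)q_{21}(z)F_{z,i}(T),\\
 \kappa_{(i,j,\dagger)}&=(b-\tfrac23)_+,& c_{(i,j,\dagger)}&=\sum_z\omega_z\,q_{ji}(z)F'_{z,i}(T).
\end{align*}
Finally, let $\bar c_\tau=n^{-1}\sum_r\Gamma_\tau(X^r)$ for round trips under (S), and $\bar c_\tau=c_\tau$ in all other cases. The distinction is immaterial when $n\to\infty$. The matrix that governs the rate is
\begin{equation}\label{M}
 M(\theta)=\sum_\tau\kappa_\tau^{\alpha/2}\,\bar c_\tau\,e^{\langle\theta,v_\tau\rangle}\,v_\tau v_\tau^{\top}.
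\end{equation}

Below, $c$ and $C$ are positive constants independent of $\epsilon$ and $n$. We write $A\lesssim A'$ if $A\le L^CA'$ for small $\epsilon$.

\section{Short sojourns}
Here we count the sojourns that carry little information. Let $\lambda$ be the measure on step paths from $i_0$ given by counting measure on the sequence of states and Lebesgue measure on the jump times. Let $P_x$ be the law of $Y$ when the switching path is frozen at $x$, so that $W^x$ is a Brownian motion under $P_x$. The construction in \cite[Section~2]{F} shows that $(X,Y)$ has law
\begin{equation}\label{joint}
 w(x,Y)\lambda(\dd x)P_x(\dd Y),\qquad
 w(x,y)=e^{\int_0^Tq_{x_tx_t}(y_t)\dd t}\prod_{x_t\ne x_{t-}}q_{x_tx_{t-}}(y_t).
\end{equation}
This is dominated by $\bar\lambda(\dd x)P_x(\dd Y)$, where $\bar\lambda=\bar q^{|N|}\lambda$ is a constant multiple of the law of the chain with all rates $\bar q$. An estimate made ``given $x$'' will mean an estimate under $P_x$, to be integrated against $\bar\lambda$. By Poisson tails and Gronwall's lemma,
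\begin{equation}\label{close}
 |N|\le L,\qquad \|Y-y^x\|_\infty\le\epsilon L
\end{equation}
outside a set whose dominating measure is smaller than any power of $\epsilon$. On (\ref{close}) we have $w(x,Y)/w(x,y^x)=1+O(\epsilon L^2)$.

Define the \emph{clock} $\sigma_x(I)=\epsilon^{-2}\int_I\Delta(y^x_t)\dd t$. A sojourn $I$ is \emph{short} if $\sigma_x(I)\le L^3$, and \emph{long} otherwise. For a jump time $t$, let $J_\ell(t)$ be the set of times within clock distance $\ell$ of $t$, and let $\Sigma_\ell(x)$ be the sum of the lengths $|J_\ell(t)|$ over all jumps.

Let $\mathcal S$ be the set of paths with a short sojourn. Let $\mathcal S_\tau$ consist of the paths with exactly one short sojourn $I$, of type $\tau$; under (C) we also require $|g(y^x)|\le\delta:=\epsilon^{2/3}L^3$ on $I$. The \emph{strength} of this sojourn is
\begin{equation}\label{chi}
 \chi(x)=\min_{i'\in\{i,l\}\setminus\{\dagger\}}\frac1{2\epsilon^2}\int_I\Delta_{i'j}(y^x_t)\dd t .
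\end{equation}

\begin{lem}\label{lem:vol}
An interval with clock at most $2L^3$ has length at most $h$, where $h=C\epsilon^2L^3$ under (S) and $h=C\epsilon^{2/3}L$ under (C). Moreover:
\begin{enumerate}
\item[(i)] $\bar\lambda(\mathcal S)\lesssim a$, and $\int|N|\Sigma_\ell\,\dd\bar\lambda\le C(\epsilon^2\ell)^{\alpha/2}$ for $1\le\ell\le L^3$.
\item[(ii)] The paths with two or more short sojourns have $\bar\lambda$-measure $O(a\epsilon^c)$.
\item[(iii)] The paths that have a non-initial short sojourn but lie in no $\mathcal S_\tau$ have $\bar\lambda$-measure $o(a)$. Under (C), $\bar\lambda(|g(y^x_T)|\le2\delta)\lesssim\epsilon^{2/3}$.
\item[(iv)] $P(X\in\mathcal S_\tau,\ \chi(X)\le\kappa L)=a\kappa^{\alpha/2}c_\tau+o(a)$, uniformly in $\kappa\in[0,5]$.
\end{enumerate}
\end{lem}
{\it Proof: } In (iv) we may replace $P$ by $P^*$, by the remark after (\ref{close}). By monotonicity we may fix $\kappa$. Given (ii) and (iii), we may also replace the probability by the expected number of sojourns of type $\tau$ and strength at most $\kappa L$.

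Under (S) the clock is comparable to $\epsilon^{-2}$ times the length, so (i)--(iii) are elementary facts on the gaps of a Poisson process. Sojourns in $j$ are entered from $i$ with intensity $1_{\{X_t=i\}}q_{ji}(y_t)$, where $y=y^X$. The bound on the strength means that the length is at most $(2\kappa+o(1))\epsilon^2L/(\Delta_{ij}\wedge\Delta_{jl})(y_t)$. The probability of a jump to $l$ within that time is $q_{lj}(y_t)+o(1)$ times this bound. For $l=\dagger$, the entrance must instead occur within $(2\kappa+o(1))\epsilon^2L/\Delta_{ij}(y_t)$ of $T$. This gives (iv).

Assume (C). Only finitely many zeros can be reached by time $T+1$. Near each of them both drifts have the same strict sign. So a path passes it at most once, and during the passage $g(y_t)$ is monotone with speed between two positive constants. Hence $|\{t:|g(y_t)|\le r\}|\le Cr$ for every path. Put $h_\ell=(\epsilon^2\ell)^{1/3}$. It follows that an interval containing $t$ with clock at most $2\ell$ has length at most
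\begin{equation*}
 \mathrm{len}_\ell(y_t):=C\min\{h_\ell,\ h_\ell^3/g(y_t)^2\},
\end{equation*}
and that for every path and every $r\ge0$,
\begin{equation}\label{tail}
 \int_0^T\mathrm{len}_\ell(y_t)1_{\{|g(y_t)|\ge r\}}\dd t\le \frac{Ch_\ell^3}{h_\ell+r}.
\end{equation}
This proves the first assertion. The bound on $\Sigma_\ell$ follows from $|N|\le2^{|N|}$ and the compensation formula for the chain with rates $2\bar q$.

We claim that the right side of (\ref{tail}) also bounds the $\bar\lambda$-measure of the paths having a non-initial sojourn with clock at most $\ell$ that starts where $|g|\ge r$. For sojourns ending in a jump this is again the compensation formula. For the final sojourn, note that $|g(y_{T-s})|\le r'$, with $r'$ and $s$ small, forces some $t_z$ to lie within $C(r'+s)$ of $T$. Differentiability at $T$ thus gives
\begin{equation}\label{end}
 \bar\lambda(|g(y_{T-s})|\le r')\le C(r'+s).
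\end{equation}
A final sojourn as in the claim that starts at $T-s$ requires $s\le Ch_\ell^3/(h_\ell+r)^2$ and $|g(y_{T-s})|\le C(h_\ell^3/s)^{1/2}$. Integrating (\ref{end}) over $s$ proves the claim. A short initial sojourn has measure $O(\epsilon^2L^3)$, because $g(y_0)\ne0$. Taking $\ell=L^3$ and $r=0$ now completes (i).

After a short sojourn between two jumps, a second short sojourn has conditional probability $O(h)$, unless it is final and follows at once. In that case the last two jumps lie within $\mathrm{len}_{L^3}(y_T)$ of $T$. Split according to whether $|g(y_{T-h})|\le\sqrt h$, and use (\ref{end}) and the Markov property at $T-h$. The measure is $O(h^{5/2})+O(h^4)$, which proves (ii). The claim with $\ell=L^3$ and $r=\delta/2$ gives the bound $O(\epsilon^{4/3})=o(a)$. With (ii) and (\ref{end}), this proves (iii).

For (iv) take $\ell=10L$, so that $h_\ell^2$ is of order $a$, and let $A$ be large. By the claim, at a cost $O(a/A)$ we need only consider sojourns $[t,t')$ inside a time window of length $O(Ah_\ell)$ around some $t_z$. Whatever the jumps are, in this window $g(y_s)=g'(z)\mu_1(z)(s-t_z)+o(h_\ell)$, and the position at any one time determines $t_z$ up to $o(h_\ell)$. The bound on the strength therefore reads
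\begin{equation*}
 (t'-t_z)^3-(t-t_z)^3\le(6\kappa+o(1))\,\epsilon^2L\,|g'(z)\mu_1(z)|^{-2}.
\end{equation*}
The set $\{s<s':s'^3-s^3\le1\}$ has area
\begin{equation*}
 \frac19\int_0^1\!\int_{\mathbb R}|v|^{-2/3}|v+r|^{-2/3}\dd v\,\dd r=\frac12B\Bigl(\frac13,\frac13\Bigr).
\end{equation*}
So, letting $\epsilon\to0$ and then $A\to\infty$, the admissible pairs $(t-t_z,t'-t_z)$ fill an area $a(\kappa^{2/3}\omega_z+o(1))$.

For a round trip, apply the strong Markov property when $y$ first comes within distance $CAh_\ell$ of $z$. This happens before $T$ and in state $i$ with probability $F_{z,i}(T)+o(1)$. The two jump times then have density $q_{12}(z)q_{21}(z)+o(1)$.

For a final sojourn $t'=T$, and we apply the Markov property at time $T-CAh_\ell$. The probability that the state is then $i$ and that $(t_z-T)/h_\ell$ lies in a given interval of the rescaled window is $h_\ell(F'_{z,i}(T)+o(1))$ times the length of that interval. The jump time $t$ has density $q_{ji}(z)+o(1)$. This proves (iv). \hfill////

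\section{Two draws from the posterior}
Here we show that the posterior is concentrated near the true path. We shall use the following standard bound.

\begin{lem}\label{lem:scan}
Let $Z$ be a continuous local martingale, $0<\beta\le1$ and $r,\bar s>0$. The probability that $\langle Z\rangle_\infty\le\bar s$ and that
\begin{equation*}
 Z_{t'}-Z_t\geq\tfrac\beta2(\langle Z\rangle_{t'}-\langle Z\rangle_t)+r/\beta
\end{equation*}
for some $t<t'$ is at most $C(1+\bar s)e^{-r}$.
\end{lem}
{\it Proof: } After a time change, $\beta Z-\frac12\beta^2\langle Z\rangle$ is a Brownian motion with drift $-1/2$. An increment starting in $[m,m+1]$ is at most the oscillation on that interval plus the maximal rise from time $m+1$. These two variables are independent. The first has a finite exponential moment and the second is standard exponential. Sum over the integers $0\le m\le\bar s$. \hfill////
\\

For a path $x$, an interval $I$ and a state $j$, put
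\begin{equation*}
 \xi_x(I,j)=\frac1\epsilon\int_I\langle(\mu_j-\mu_{x_t})(Y_t),\dd W^x_t\rangle,\qquad
 s_x(I,j)=\frac1{\epsilon^2}\int_I\Delta_{jx_t}(Y_t)\dd t .
\end{equation*}
If $x^{I}$ denotes $x$ changed to $j$ on $I$, then
\begin{equation*}
 \Lambda_x(I,j):=\xi_x(I,j)-\tfrac12s_x(I,j)=\log\frac{\dd P_{x^I}}{\dd P_x}.
\end{equation*}
If $x=j$ and $x'=i$ on $I$, the definition of $W^x$ gives
\begin{equation}\label{key}
 \xi_x(I,i)+\xi_{x'}(I,j)=s_x(I,i)=s_{x'}(I,j).
\end{equation}
By Minkowski's inequality, on (\ref{close}),
\begin{equation}\label{mink}
 \Bigl|\Bigl(\epsilon^{-2}\!\int_I\Delta_{ij}(Y_t)\dd t\Bigr)^{1/2}
 -\Bigl(\epsilon^{-2}\!\int_I\Delta_{ij}(y^x_t)\dd t\Bigr)^{1/2}\Bigr|\le CL|I|^{1/2},
\end{equation}
and likewise for $\Delta$. In particular, on intervals with clock $O(L^3)$ the two normalized integrals differ by $o(1)$.

Call $(x,Y)$ \emph{regular} if (\ref{close}) holds and, for all $I$, $j$ and $m$,
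\begin{equation}\label{reg}
 \xi_x(I,j)\le\tfrac14s_x(I,j)+2L^2,\qquad
 \Bigl|\int_I\langle\phi^m_{x_t}(Y_t),\dd W^x_t\rangle\Bigr|\le L(|I|+\epsilon^2)^{1/2}.
\end{equation}
The pair $(X,Y)$ is irregular with probability smaller than any power of $\epsilon$. For the first inequality use Lemma~\ref{lem:scan}. For the second use Gaussian tails and a grid of mesh $\epsilon^2$.

Let $X'$ be drawn from the posterior at the true parameter, conditionally independently of $X$ given $Y$. Then $(X,X',Y)$ and $(X',X,Y)$ have the same law. Primes will mark the statistics of $X'$. Let $\mathcal G$ be the event that both paths are regular and each has at most one short sojourn. By Lemma~\ref{lem:vol},
\begin{equation}\label{G}
 P(\mathcal G^c)=O(a\epsilon^c).
\end{equation}
A sojourn of one path is \emph{met} if the other path agrees with it at some time in it. If all sojourns of a path are met, its sequence of states is a subsequence of that of the other path.

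\begin{lem}\label{lem:loc}
On $\mathcal G$, an interval on which one of $X,X'$ is constant and differs throughout from the other has both clocks at most $CL^2$, and contains at most two jumps in its interior. Moreover $|S-S'|\le C$ on $\mathcal G$, and
\begin{equation*}
 E[|R-R'|^2;\mathcal G]=o(a).
\end{equation*}
\end{lem}
{\it Proof: } Call a \emph{piece} a nonempty intersection of a sojourn of $X$ with a sojourn of $X'$ in a different state. On a piece, (\ref{key}) and (\ref{reg}) give $s\le s/2+4L^2$, where $s$ is the right side of (\ref{key}). By (\ref{mink}), both clocks of the piece are at most $CL^2$. An interval as in the statement intersects at most three pieces, because the inner ones are short sojourns of the other path. This proves the first assertion.

In particular, long sojourns are met. So either sequence of states becomes a subsequence of the other after deleting at most two entries, and $|N-N'|\le C$. There are at most $2L$ pieces $I$, and outside them the integrals defining $R$ and $R'$ have the same increments. By (\ref{reg}),
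\begin{equation}\label{crude}
 |R-R'|^2\lesssim\sum_I(|I|+\epsilon^2)\lesssim h .
\end{equation}
Thus $|S-S'|\le C$, and the event that $X$ or $X'$ lies in $\mathcal S$ contributes $\lesssim ah$ to the expectation.

Suppose that neither path lies in $\mathcal S$. Then no piece is a whole sojourn, so each piece has a jump of $X$ at one end and a jump of $X'$ at the other. Call $x$ \emph{quiet} if $\xi_x(I,j)\le s_x(I,j)/4+2\sqrt L$ for all $j$, all jumps $t$ of $x$ and all $I\subset J_{L^3}(t)$. By Lemma~\ref{lem:scan}, given $x$, the probability of being regular but not quiet is $\lesssim e^{-\sqrt L}$. The sum in (\ref{crude}) is at most $C\Sigma_{L^3}(X)$, and also at most $C\Sigma_{L^3}(X')$. By Lemma~\ref{lem:vol}(i), the event that one path is not quiet contributes $\lesssim ae^{-\sqrt L}$.

If both paths are quiet, (\ref{key}) gives $s\le8\sqrt L$ on each piece. For either path, each piece then lies in $J_{9\sqrt L}(t)$ for a jump $t$ of that path. Bound the integrals of each path over the pieces by their maximal increments on its own intervals $J_{9\sqrt L}(t)$. By the inequalities of Cauchy--Schwarz and Doob, applied given $x$, the contribution is at most
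$C\int|N|\Sigma_{9\sqrt L}\,\dd\bar\lambda\le C(\epsilon^2\sqrt L)^{\alpha/2}=o(a)$. \hfill////

\section{Faint sojourns}
Here we compute the posterior weight of the sojourns below the threshold. Put $\eta=L^{-1/4}$, so that $\epsilon^\eta$ is smaller than any power of $1/L$. The short sojourn of $x\in\mathcal S_\tau$ is \emph{faint} if $\chi(x)\le(\kappa_\tau-\eta)L$, and \emph{bright} if $\chi(x)\ge(\kappa_\tau+\eta)L$. Let $D_\tau$ be the set of paths in $\mathcal S_\tau$ with a faint sojourn, let $D=\bigcup_\tau D_\tau$, and put $\pi_\tau(Y)=P(X\in D_\tau|Y)$. By Lemma~\ref{lem:vol},
\begin{equation}\label{PD}
 E[\pi_\tau]=a\kappa_\tau^{\alpha/2}c_\tau+o(a).
\end{equation}
For $x\in D_\tau$, let $x^\flat$ be obtained by changing the state on the faint sojourn to the minimizer $i'$ in (\ref{chi}), with $i'=i$ in case of a tie. Then $N(x)=N(x^\flat)+v_\tau$. For $x\notin D$ put $x^\flat=x$.

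\begin{lem}\label{lem:faint}
We have
\begin{equation*}
 \frac1n\sum_r\pi_\tau(Y^r)=a\kappa_\tau^{\alpha/2}\bar c_\tau+o_P(a),\qquad
 P(X\in D,\ X'\in\mathcal S)=o(a).
\end{equation*}
\end{lem}
{\it Proof: } Fix $\tau=(i,j,l)$. For a path $x$, consider the intervals $I$ such that $x^I\in D_\tau$ has faint sojourn $I$ and $(x^I)^\flat=x$. For a round trip both endpoints of $I$ are free. Otherwise one endpoint is free and the other is $T$ or a jump of $x$. Let $\nu_x$ be Lebesgue measure in the free endpoints. The restriction of $\lambda$ to $D_\tau$ is the image of $\lambda(\dd x)\nu_x(\dd I)$ under $(x,I)\mapsto x^I$. Hence (\ref{joint}) gives
\begin{equation*}
 \pi_\tau=E[Z|Y],\qquad
 Z=\int\frac{w(X^I,Y)}{w(X,Y)}\,e^{\Lambda_X(I,j)}\,\nu_X(\dd I).
\end{equation*}
The ratio of the $w$'s lies between two positive constants. Define $\tilde Z$ by evaluating this ratio along $y^X$ instead of $Y$, and by keeping only the intervals with $\Lambda_X(I,j)\le(\kappa_\tau-\eta/2)L$.

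The factor $e^{\Lambda_x(I,j)}$ turns $P_x$ into $P_{x^I}$. Under the latter, $Y$ is within $\epsilon L$ of $y^{x^I}$ except with probability $O(e^{-cL^2})$. On this event the first modification changes the ratio by a factor $1+O(\epsilon L+h)$. Also, by (\ref{key}) and (\ref{mink}),
\begin{equation*}
 \Lambda_x(I,j)=\chi(x^I)+o(1)-\xi_{x^I}(I,i'),
\end{equation*}
and the last term is a martingale increment with quadratic variation $O(L)$. So $I$ is discarded with $P_{x^I}$-probability at most $Ce^{-c\sqrt L}$. Since $\bar\lambda(D_\tau)\lesssim a$,
\begin{equation}\label{trunc}
 E|Z-\tilde Z|=o(a).
\end{equation}

Put $\varepsilon_1=\epsilon^{\alpha-b+\eta/2}$. Since $\epsilon^{-b}\le n$, any quantity that is $\lesssim a\varepsilon_1$ is $o(na^2)$.

Suppose first that $\tau$ is not a round trip under (S). Under (S), the mass of $\nu_x$ is then $\lesssim(1+|N|)\epsilon^2$. For a round trip under (C) it is $\lesssim\epsilon^{4/3}$, since both endpoints lie in $\{t:|g(y^x_t)|\le2\delta\}$. For a final sojourn under (C) it is $\lesssim\epsilon^{2/3}$, and it vanishes unless $\kappa_\tau=b-2/3$. In all three cases $\tilde Z\lesssim(1+|N|)\varepsilon_1$. Splitting at $|N|=L$ and using $E\tilde Z=O(a)$, we get $E\tilde Z^2\lesssim a\varepsilon_1$. The first assertion follows from (\ref{PD}), (\ref{trunc}) and Chebyshev's inequality for the average of $E[\tilde Z|Y^r]$.

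Now let $\tau$ be a round trip under (S), and put
\begin{equation*}
 m(x)=\int\frac{w(x^I,y^x)}{w(x,y^x)}\,\nu_x(\dd I).
\end{equation*}
As in Lemma~\ref{lem:vol}(iv), $m(x)/a-\kappa_\tau\Gamma_\tau(x)\to0$ boundedly for almost every $x$. The estimate before (\ref{trunc}) gives $E_x\tilde Z=(1-o(1))m(x)$ uniformly in $x$.

For disjoint $I$ and $I'$, the variable $e^{\Lambda_x(I,j)+\Lambda_x(I',j)}$ has $P_x$-mean one. For overlapping intervals, the truncated product has mean at most $\epsilon^{-\kappa_\tau+\eta/2}$. The overlapping pairs have $\nu_x\otimes\nu_x$-measure $\lesssim a\epsilon^4$. Since $\kappa_\tau=2+b$, we obtain $E_x\tilde Z^2\le m(x)^2+L^Ca\varepsilon_1$. Therefore
\begin{equation*}
 E\bigl(\tilde Z-a\kappa_\tau\Gamma_\tau(X)\bigr)^2=o(na^2).
\end{equation*}
The variable inside the square has mean $o(a)$, by (\ref{PD}) and (\ref{trunc}). Also $E|\Gamma_\tau(X)-\Gamma_\tau(X')|\to0$, because on $\mathcal G$ the paths differ for a time at most $2Lh$. The first assertion follows again from Chebyshev's inequality.

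In every case $E\tilde Z^2\lesssim a^2+a\varepsilon_1\lesssim a\epsilon^{\eta/2}$. Hence
\begin{equation*}
 P(X\in D_\tau,\,X'\in\mathcal S)=E\bigl[Z\,P(X\in\mathcal S|Y)\bigr]
 \le o(a)+\bigl(E\tilde Z^2\;P(X\in\mathcal S)\bigr)^{1/2}=o(a).
\end{equation*}
\hfill////

\section{Bright sojourns}
Here we show that faint sojourns account for all the uncertainty in $N$.

\begin{lem}\label{lem:bright}
There is a set $\mathcal E$ of pairs $(x,Y)$, empty if $n\ge\epsilon^{-\alpha}$, such that
\begin{equation*}
 nP((X,Y)\in\mathcal E)\to0,\qquad
 P\bigl((X',Y)\notin\mathcal E,\ N(X^\flat)\ne N(X'^\flat)\bigr)=o(a).
\end{equation*}
\end{lem}
{\it Proof: } \emph{Step 1: false alarms.} Under (S), let $H(x)$ be the set of times within $\epsilon^2L^4$ of $T$ or of a jump of $x$. Under (C), let $H(x)=\{t:|g(y^x_t)|\le2\delta\}$. On (\ref{close}), the number of components of $H(x)$ is $\lesssim1$, and so is $s_x(\cdot,j)$ on each of them. Say that $x$ \emph{raises an alarm} if
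\begin{equation}\label{alarm}
 \Lambda_x(I,j)\ge(\kappa_\tau+\eta/2)L
\end{equation}
for some type $\tau=(i,j,l)$ and some interval $I$, subject to two conditions: $I\subset H(x)$ unless $\tau$ is a round trip under (S), and $T\in H(x)$ if $l=\dagger$. Apply Lemma~\ref{lem:scan} with $\beta=1$, given $x$. For round trips under (S) take $\bar s=C\epsilon^{-2}$, and for final sojourns under (C) use Lemma~\ref{lem:vol}(iii). The choice of the $\kappa_\tau$ yields
\begin{equation}\label{Palarm}
 P(X\text{ raises an alarm})\lesssim\epsilon^{b+\eta/2}.
\end{equation}

\emph{Step 2: outside an event of probability $o(a)$, if $X'$ raises no alarm, then every sojourn of $X$ is faint or met.} Work on $\mathcal G$, and let $I$ be a sojourn of $X$ that is neither faint nor met. It is not initial, since $X_0=X_0'$. By Lemma~\ref{lem:loc} it has clock $O(L^2)$ and consists of at most three pieces. By Lemma~\ref{lem:vol}(iii) and (iv), we may assume that $X\in\mathcal S_\tau$ for some $\tau=(i,j,l)$ and that $I$ is bright.

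Apply Lemma~\ref{lem:scan} on $I$, given $x$, with $\beta=L^{-3/8}$ and $r=L^{1/4}$. At a cost $\lesssim ae^{-L^{1/4}}$, we may assume that $\xi_X(I',i')\le L^{-3/8}s_X(I',i')+L^{5/8}$ for all $I'\subset I$ and all $i'$. Summing (\ref{key}) over the pieces gives
\begin{equation}\label{low}
 \Lambda_{X'}(I,j)\ge(\tfrac12-L^{-3/8})\,s_{X'}(I,j)-3L^{5/8}.
\end{equation}
If $X'$ takes only the values $i$ and $l$ on $I$, then $s_{X'}(I,j)\ge2\chi(X)-o(1)$. Under (C) this is (\ref{mink}). Under (S) we also use that $\Delta_{ij}(y^X)$ and $\Delta_{jl}(y^X)$ vary by $O(h)$ on $I$. Since $\eta L=L^{3/4}$, inequality (\ref{low}) then implies (\ref{alarm}) for $X'$.

Under (C) we do have $X'=i$ on $I$. Moreover $\|y^X-y^{X'}\|_\infty\le2\epsilon L$ gives $I\subset H(X')$, so $X'$ raises an alarm.

Under (S), suppose first that a short sojourn of $X'$ intersects $I$. Then $X'\in\mathcal S$ and $I\subset H(X')$. Since $s_{X'}(I,j)\ge c\chi(X)\geq cL^{3/4}$, (\ref{low}) gives $\Lambda_{X'}(I,j)\ge cL^{3/4}$. By Lemma~\ref{lem:scan}, this has probability $\lesssim ae^{-cL^{3/4}}$.

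Otherwise every sojourn of $X'$ that intersects $I$ is long. The neighbors of $I$ in $X$ are long too, so such a sojourn overlaps one of them for a time at least $c\epsilon^2L^3$. By Lemma~\ref{lem:loc} the two have the same state. Hence $X'\in\{i,l\}$ on $I$, and (\ref{alarm}) holds. If $l=\dagger$, then $I\subset H(X')$. If $l\notin\{i,\dagger\}$, Lemma~\ref{lem:loc} shows that $X'$ visits both $i$ and $l$ within time $C\epsilon^2L^2$ of $I$, so again $I\subset H(X')$. Thus $X'$ raises an alarm.

\emph{Step 3: the sequences of states.} On $\mathcal G$, suppose that every sojourn of either path is faint or met. Suppose also that if one path lies in $D$, the other lies outside $\mathcal S$. We claim that $X^\flat$ and $X'^\flat$ have the same sequence of states.

If neither path lies in $D$, each sequence is a subsequence of the other. Let $X\in D$ and $X'\notin\mathcal S$. Every sojourn of $X^\flat$ contains a long sojourn of $X$, and so is met by $X'$. Every sojourn of $X'$ contains an interval of clock at least $L^3/3$ that is disjoint from the faint sojourn, because the latter has clock $O(L)$. By Lemma~\ref{lem:loc} it is met by $X^\flat$. This proves the claim.

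\emph{Step 4: the choice of $\mathcal E$.} If $b\le\alpha-\eta/4$, let $\mathcal E$ consist of the pairs for which $x\in\mathcal S$ or $x$ raises an alarm. Here $n=\epsilon^{-b}$, so $nP(\mathcal E)\to0$ by (\ref{Palarm}) and Lemma~\ref{lem:vol}(i). If $(X',Y)\notin\mathcal E$, all sojourns of $X'$ are long, hence met on $\mathcal G$, and Steps~2 and~3 apply.

If $b>\alpha-\eta/4$, let $\mathcal E$ be empty. Now (\ref{Palarm}) is $o(a)$, so Step~2 applies in both directions. The remaining hypothesis of Step~3 fails with probability $o(a)$, by Lemma~\ref{lem:faint}. \hfill////

\section{The missing information}
Here we assemble the estimates. We write $M\oplus0$ for a matrix whose block in the coordinates $N$ (or $\theta$) is $M$ and whose other entries vanish.

\begin{thm}\label{thm:cov}
Under the assumptions of Section~2, with (S) or (C), for every choice of $n=n(\epsilon)\ge1$ and every compact set $K$,
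\begin{equation*}
 \sup_{\vartheta\in K}\bigl|(\epsilon^2L)^{-\alpha/2}\,V(\vartheta)-M(\theta)\oplus0\bigr|\to0
\end{equation*}
in probability, where $V$ and $M$ are given by (\ref{EM}) and (\ref{M}).
\end{thm}
{\it Proof: } For one record write $S'-(N(X^\flat),R)=f+\psi$, where
\begin{equation*}
 f=\sum_\tau1_{D_\tau}(X')\,(v_\tau,0),\qquad
 \psi=\bigl(N(X'^\flat)-N(X^\flat),\ R'-R\bigr).
\end{equation*}
For $\nu=0,1,2$ let
$m_\nu=E[(f+\psi)^{\otimes\nu}e^{\langle\gamma(\vartheta),f+\psi\rangle}|X,Y]$.
By the Bayes formula,
\begin{equation*}
 \Cov^\vartheta(S|Y)=m_2/m_0-m_1m_1^\top/m_0^2 .
\end{equation*}
Put $\pi=\sum_\tau\pi_\tau$ and $\zeta=E[|\psi|^2e^{C_0|\psi|}|X,Y]$, where $C_0$ is large depending on $K$. Let
$\Pi(\theta)=\sum_\tau\pi_\tau e^{\langle\theta,v_\tau\rangle}v_\tau v_\tau^\top\oplus0$.
The vector $f$ is bounded, and it is nonzero with conditional probability $\pi$. The mean value theorem and the Cauchy--Schwarz inequality give, uniformly on $K$,
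\begin{equation*}
 |m_0-1|+|m_1|\le C(\pi+\sqrt\zeta),\qquad
 |m_2-\Pi(\theta)|\le C(\sqrt{\pi\zeta}+\zeta).
\end{equation*}
By Jensen's inequality, $1/m_0\le E[e^{-\langle\gamma,f+\psi\rangle}|X,Y]\le C(1+\sqrt\zeta)$. Treating $\zeta\le1$ and $\zeta>1$ separately, we obtain
\begin{equation}\label{final}
 \sup_{\vartheta\in K}\bigl|\Cov^\vartheta(S|Y)-\Pi(\theta)\bigr|
 \le C(\pi^2+\sqrt{\pi\zeta}+\zeta+\zeta^2).
\end{equation}
By Lemma~\ref{lem:faint}, $E\pi^2=P(X\in D,X'\in D)=o(a)$. Next,
\begin{equation}\label{zeta}
 E[\zeta+\zeta^2;(X,Y)\notin\mathcal E]\le
 CE[|\psi|^2e^{3C_0|\psi|};(X,Y)\notin\mathcal E]=o(a).
\end{equation}
Indeed, $\psi$ is bounded on $\mathcal G$, and there we use Lemma~\ref{lem:loc}, and Lemma~\ref{lem:bright} with the two paths exchanged. On $\mathcal G^c$ we use (\ref{G}), H\"older's inequality and the exponential moments of $S$.

With probability tending to one, no record lies in $\mathcal E$. So the sample average of $\pi^2+\zeta+\zeta^2$ is $o_P(a)$. That of $\pi$ is $O_P(a)$, and hence that of $\sqrt{\pi\zeta}$ is $o_P(a)$. Average (\ref{final}) over the records and apply Lemma~\ref{lem:faint}. \hfill////

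\begin{cor}\label{cor:fisher}
Under the same assumptions, let $I^{X,Y}$ and $I^Y$ be the Fisher information matrices for $\vartheta$ at $0$ of one complete and one partial record. Then
\begin{equation*}
 I^{X,Y}-I^Y=(\epsilon^2L)^{\alpha/2}\Bigl\{\sum_\tau\kappa_\tau^{\alpha/2}c_\tau\,v_\tau v_\tau^\top\oplus0+o(1)\Bigr\},
\end{equation*}
where the $\kappa_\tau$ are evaluated at $b=\alpha$.
\end{cor}
{\it Proof: } The complete score is $(N-O,U)$, and the partial score is its conditional expectation given $Y$. So the left side equals $E[\Cov((N-O,U)|Y)]$. Choose $n\ge\epsilon^{-\alpha}$, so that $\mathcal E$ is empty. Take expectations in (\ref{final}) at $\vartheta=0$, and use (\ref{zeta}) and (\ref{PD}). \hfill////

\begin{rem}\upshape
Under (S), the corollary identifies the dead time that the noise creates. A round trip $i\to j\to i$ counts as missed if it lasts less than $8\epsilon^2L/\Delta_{ij}$. An intermediate stop $i\to j\to l$ counts as missed if it lasts less than $4\epsilon^2L/(\Delta_{ij}\wedge\Delta_{jl})$.
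\end{rem}

\section{The rate of the EM algorithm}
Here we pass from $V$ to the algorithm. Let $S_n=(N_n,O_n,U_n,G_n)$ be the average of the complete statistics of the $n$ records, so that $\Phi(S_n)$ is the complete-data estimator. Let $\mathcal K$ be a compact set on which all $N^{ji}$ and $O^{ji}$ are positive and $G$ is positive definite. Let $K$ be a closed ball centered at $0$ that contains $\Phi(\mathcal K)$ in its interior.

\begin{thm}\label{thm:EM}
Under the assumptions of Theorem~\ref{thm:cov}, the following hold on $\{S_n\in\mathcal K\}$, outside an event whose probability tends to zero. The EM map has a unique fixed point $\hat\vartheta=(\hat\theta,\hat u)$ in $K$. It maximizes the likelihood of the observations over $K$, and the iteration converges to it from every point of $K$. Moreover $\hat\vartheta=\Phi(S_n)+o_P(1)$, and the rate is
\begin{equation*}
 \rho=(\epsilon^2L)^{\alpha/2}(\rho_0+o_P(1)),
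\end{equation*}
where $\rho_0$ is the largest eigenvalue of $\mathrm{diag}(N_n)^{-1}M(\hat\theta)$.
\end{thm}
{\it Proof: } On $\mathcal G$, two paths without short sojourns have the same sequence of states. With Lemma~\ref{lem:loc} and the moment bounds, this gives $E|S-S'|\to0$, so $\bar S(0)=S_n+o_P(1)$. By (\ref{EM}) and Theorem~\ref{thm:cov},
\begin{equation*}
 \partial\bar S(\vartheta)=a\,M(\theta)\oplus0+o_P(a)
\end{equation*}
uniformly on $K$, where $M$ is bounded. The map $\Phi$ is smooth near $\mathcal K$. Hence, uniformly on $K$,
\begin{equation*}
 \mathcal M(\vartheta)=\Phi(S_n)+o_P(1),\qquad
 \partial\mathcal M(\vartheta)=a\,\mathrm{diag}(N_n)^{-1}M(\theta)\oplus0+o_P(a).
\end{equation*}
Outside an event of vanishing probability, $\mathcal M$ is therefore a contraction of $K$ into itself. EM steps do not decrease the likelihood, so the fixed point maximizes it over $K$. The formula for $\rho$ follows because the spectral radius is homogeneous, and uniformly continuous on bounded sets. \hfill////

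\begin{cor}
Under the same assumptions, suppose that $n\to\infty$, $b\to b_0$, and $E^*[G]$ is nonsingular. Then $(\epsilon^2L)^{-\alpha/2}\rho$ converges in probability to the largest eigenvalue of
\begin{equation*}
 \mathrm{diag}(E^*[N])^{-1}\sum_\tau\kappa_\tau^{\alpha/2}c_\tau\,v_\tau v_\tau^\top ,
\end{equation*}
with the $\kappa_\tau$ evaluated at $b_0$. The limit is strictly increasing in $b_0\in[0,\alpha]$ under (S), and also under (C) if some $F_{z,i}(T)$ is positive.
\end{cor}
{\it Proof: } By the law of large numbers, $S_n$ tends to $(E^*[N],E^*[O],0,E^*[G])$, and $E^*[N]=E^*[O]$ has positive entries. Take $\mathcal K$ to be a neighborhood of this point. Then $\hat\theta\to0$ and $\bar c_\tau\to c_\tau$.

Under (S), the sum is affine in $b_0$. Its slope is positive definite, because the final sojourns contribute every $e_{ji}e_{ji}^\top$ with a positive weight. Under (C), the sum vanishes at $b_0=0$. For $b_0>0$ it is $b_0^{2/3}$ times a nonzero positive semidefinite matrix that is nondecreasing in $b_0$. \hfill////

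\begin{cor}
Assume (S) with $k=2$, known drifts and one record. On the event that jumps occur in both directions,
\begin{equation*}
 \rho=4\epsilon^2\log\frac1\epsilon\,\Bigl\{\Bigl(\frac1{N^{12}}+\frac1{N^{21}}\Bigr)
 \int_0^T\frac{\hat q_{12}\,\hat q_{21}}{|\mu_1-\mu_2|^2}(Y_t)\,\dd t+o_P(1)\Bigr\},
\end{equation*}
where $\hat q_{ji}=e^{\hat\theta_{ji}}q_{ji}$ are the fitted rates.
\end{cor}
{\it Proof: } Here $b=0$, so only round trips contribute to (\ref{M}), with $\kappa_\tau=2$ and $v_\tau=e_{12}+e_{21}$. Thus $M$ has rank one. Apply Theorem~\ref{thm:EM} along an exhausting sequence of sets $\mathcal K$, and use (\ref{close}) to replace $y^X$ by $Y$. \hfill////

\begin{rem}\upshape
Under (C) with $\log n=o(L)$, Theorem~\ref{thm:EM} gives only $\rho=o_P((\epsilon^2L)^{2/3})$. The ball $K$ can be taken large enough to contain any fixed positive initial guess for the rate multipliers, but the initial drift parameters must be within $O(\epsilon)$ of their true values. We have not treated vanishing jump rates, crossings at a common equilibrium of the two drifts, or a horizon $T$ that grows as $\epsilon\to0$.
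\end{rem}

\begin{thebibliography}{99}
\bibitem{ADH} E.~Arias-Castro, D.~L.~Donoho and X.~Huo, Near-optimal detection of geometric objects by fast multiscale methods, {\it IEEE Trans. Inform. Theory} 51 (2005), 2402--2425.
\bibitem{BBM} G.~Ben Arous, L.~V.~Bogachev and S.~A.~Molchanov, Limit theorems for sums of random exponentials, {\it Probab. Theory Related Fields} 132 (2005), 579--612.
\bibitem{BCNP} C.~Bernardin, R.~Chhaibi, J.~Najnudel and C.~Pellegrini, To spike or not to spike: the whims of the Wonham filter in the strong noise regime, arXiv preprint (2022).
\bibitem{Ch} Y.~Cheng, Filter stability and local asymptotic normality for hidden switching diffusions, arXiv:2612.21780 (2026).
\bibitem{DLR} A.~P.~Dempster, N.~M.~Laird and D.~B.~Rubin, Maximum likelihood from incomplete data via the EM algorithm, {\it J. Roy. Statist. Soc. B} 39 (1977), 1--38.
\bibitem{F} M.~Fukasawa, EM algorithm for stochastic hybrid systems, arXiv preprint (2020).
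\bibitem{HJC} A.~G.~Hawkes, A.~Jalali and D.~Colquhoun, The distributions of the apparent open times and shut times in a single channel record when brief events cannot be detected, {\it Phil. Trans. Roy. Soc. London A} 332 (1990), 511--538.
\bibitem{KZ} R.~Khasminskii and O.~Zeitouni, Asymptotic filtering for finite state Markov chains, {\it Stochastic Process. Appl.} 63 (1996), 1--10.
\bibitem{Lo} T.~A.~Louis, Finding the observed information matrix when using the EM algorithm, {\it J. Roy. Statist. Soc. B} 44 (1982), 226--233.
\bibitem{MXJ} J.~Ma, L.~Xu and M.~I.~Jordan, Asymptotic convergence rate of the EM algorithm for Gaussian mixtures, {\it Neural Comput.} 12 (2000), 2881--2907.
\bibitem{SAD} L.~Shue, B.~D.~O.~Anderson and F.~De Bruyne, Asymptotic smoothing errors for hidden Markov models, {\it IEEE Trans. Signal Process.} 48 (2000), 3289--3302.
\bibitem{YBW} F.~Yang, S.~Balakrishnan and M.~J.~Wainwright, Statistical and computational guarantees for the Baum--Welch algorithm, {\it J. Mach. Learn. Res.} 18 (2017).
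\bibitem{ZK} L.~Zdeborov\'a and F.~Krzakala, Statistical physics of inference: thresholds and algorithms, {\it Adv. Phys.} 65 (2016), 453--552.
\end{thebibliography}
\end{document}
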